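# Least favorable correlations for signed Wald tests when estimators may be negatively correlated

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting null distribution of the signed Wald test for an intersection of one-sided null-hypotheses depends on all correlations between the estimators, and in general it is evaluated by simulation. We prove a Slepian inequality for this distribution: starting from a positive definite correlation matrix with no positive correlations, any increase of the correlations makes the equally weighted statistic stochastically smaller. From this we obtain the exact worst-case tail probability under arbitrary non-positive lower bounds on the correlations, for any number of hypotheses. The result covers the weighted test whenever hypotheses linked by a negative bound have the same weight. For other positive weights, and a positive definite matrix of bounds, we obtain a bound with the correct exponential rate. The sign condition cannot be relaxed: with three or more hypotheses, the inequality can fail for every connected sign pattern that contains a positive entry. With equal weights and a common lower bound, the sharp critical values require only one-dimensional integrals.

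## 1 Introduction

A confirmatory trial with several endpoints usually tests several one-sided null-hypotheses under family-wise type 1 error control. By the closure principle (Marcus et al., 1976), this reduces to testing all intersections of the hypotheses. Pipper, Nordland and Holst (2025) propose a weighted signed Wald test for this purpose, with the covariance matrix estimated from stacked influence functions. They find the largest gains over the minimum p-value test when the estimators are negatively correlated. For more than two hypotheses they simulate the null distribution of each intersection test, solving a projection problem for every draw. They close by asking for further theory on this distribution and for an alternative to simulation.

For the minimum p-value test there is a classical alternative. By Slepian's (1962) inequality, a lower bound on the correlations gives a valid critical value. That inequality does not apply to the Wald test, because changing the correlations changes both the law of the estimators and the statistic itself.

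With equal weights the null distribution is a chi-bar-squared mixture (Kudô, 1963). Perlman (1969) and Kodde and Palm (1986) treat the worst case over all covariance matrices, which for $J$ hypotheses is the equal mixture of $\chi^2_{J-1}$ and $\chi^2_J$. Robertson and Wright (1982) give sharp bounds for the special covariances that arise from ordered means. Closest to our question, Cohen, Olson and Fogarty (2020) need the largest chi-bar-squared quantile over a box of correlation matrices, and prove that the lower endpoint is the worst case when $J=2$.

We solve the worst-case problem for every $J$ and every matrix $L$ of non-positive lower bounds. If $L$ is positive definite, then $L$ itself is least favorable for the equally weighted test, simultaneously at all significance levels (Theorem 1). Positive correlations may therefore be replaced by zero while the negative ones are kept, provided the resulting matrix is positive definite. Theorem 2 removes this proviso. It also treats the weighted test, whose null distribution is in general not chi-bar-squared. The answer is exact when negatively linked hypotheses have equal weights.

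The proofs use Gaussian interpolation, as in Plackett (1954) and Slepian (1962). With equal weights, the resulting derivative is a form of the higher Schläfli formulas (see Schlenker and Souam, 2008). For a diagonal or positively equicorrelated reference matrix, its sign follows from concavity of the log-determinant. Related arguments appear in Rivin (2003) for Euclidean simplices and in Royen (2015) for multivariate gamma distributions. Negative correlations are the main difficulty, since the derivative then contains terms of opposite sign. We compare these terms through a moment inequality for truncated normal vectors (Lemma 2).

Section 2 fixes notation. Section 3 treats equal weights and Section 4 the general case. Section 5 derives critical values for closed testing, Section 6 revisits the FLOW trial, and Section 7 discusses what remains open.

## 2 Setup and notation

Let $\hat\theta$ be an asymptotically linear estimator of $\theta\in\mathbb R^J$. Stacking the influence functions gives $\sqrt n(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,\Sigma)$ and a consistent estimator $\hat\Sigma$. Covariance and correlation matrices are positive definite unless we say otherwise. The hypotheses are $H_j:\theta_j\le\delta_j$. For weights $w_j>0$ and $W=\operatorname{diag}(w)$, the weighted signed Wald statistic is

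$$SW_{n,w}=\inf_{\vartheta\le\delta}\; n(\hat\theta-\vartheta)^\top W\hat\Sigma^{-1}W(\hat\theta-\vartheta).$$

A common factor in the weights does not affect the test, so we do not normalize them.

The symbol $\le$ is entrywise, $\preceq$ is the positive semidefinite order, and $\le_{st}$ is the stochastic order. For a set $A$ of indices, $M_A$ is the principal submatrix of $M$, and $[M_A^{-1}]$ is its inverse padded with zeros. Vectors in $\mathbb R^A$ are padded with zeros when needed.

For positive definite $M$, define

$$F_M(y)=\max_{\lambda\ge0}\{\lambda^\top y-\tfrac12\lambda^\top M\lambda\}.$$

The unique maximizer $\lambda=\lambda_M(y)$ is characterized by

$$\lambda\ge0,\qquad M\lambda\ge y,\qquad (M\lambda)_i=y_i\ \text{ whenever }\lambda_i>0. \tag{1}$$

Thus $F_M(y)=\frac12\lambda^\top M\lambda$, and $\lambda_A=M_A^{-1}y_A$ on the polyhedral region where $\lambda$ has support $A$. The map $\lambda_M$ is Lipschitz, with Jacobian $[M_A^{-1}]$ almost everywhere on this region. By the envelope theorem, $\nabla F_M=\lambda$, and the derivative of $F_M(y)$ with respect to $M$ in direction $B$ is $-\frac12\lambda^\top B\lambda$.

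Convex duality gives $\min_{x\ge y}x^\top M^{-1}x=2F_M(y)$. Since $F_M$ is non-decreasing, for $\theta\le\delta$ we have

$$SW_{n,w}\le 2F_{\hat\Sigma}\{W\sqrt n(\hat\theta-\theta)\}\rightsquigarrow S_w(\Sigma):=2F_\Sigma(WX),\qquad X\sim\mathcal N(0,\Sigma), \tag{2}$$

with equality at $\theta=\delta$. Rescaling $\lambda$ shows that the law of $S_w(\Sigma)$ depends on $\Sigma$ only through its correlations. From now on $\Sigma$ is a correlation matrix, and we write $S(\Sigma)$ when $W=I$.

We use the following standard facts (Silvapulle and Sen, 2005, Chapter 3; Amelunxen and Lotz, 2017). The law of $S(\Sigma)$ is the mixture

$$\sum_{k=0}^Jv_k(\Sigma)\,\chi^2_k,\qquad\text{where}\quad \sum_{k\text{ even}}v_k=\sum_{k\text{ odd}}v_k=\tfrac12. \tag{3}$$

Here the $v_k$ are the intrinsic volumes of a cone whose generators have Gram matrix $\Sigma$. The solid angle of this cone is $\omega(\Sigma)=P\{\mathcal N(0,\Sigma^{-1})\ge0\}$, and for $J\ge2$,

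$$v_J(\Sigma)=\omega(\Sigma),\qquad v_{J-1}(\Sigma)=\tfrac12\sum_{|A|=J-1}\omega(\Sigma_A). \tag{4}$$

By (3), $S(\Sigma)$ is stochastically at most $\frac12\chi^2_{J-1}+\frac12\chi^2_J$, which is the Kodde–Palm bound. Finally, put $h_k=v_k+v_{k+2}+\cdots$.

## 3 Least favorable correlations with equal weights

**Theorem 1.** *Let $\Sigma_0\le\Sigma$ be positive definite correlation matrices, and suppose that $\Sigma_0$ has no positive off-diagonal entry. Then*

$$S(\Sigma)\le_{st}S(\Sigma_0).$$

*Moreover, $h_k(\Sigma)\le h_k(\Sigma_0)$ for $k=2,\dots,J$.*

The entries of $\Sigma$ may have either sign.

### 3.1 Differentiating the null distribution

Call $f$ a *test function* if it is smooth and $f'$ has compact support in $(0,\infty)$. To order two non-negative random variables stochastically, it suffices to compare expectations of non-decreasing test functions. The matrix $R$ in the next lemma is zero in this section and will carry the weights in Section 4.

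**Lemma 1.** *Let $\Sigma_t=\Sigma_0+tB$ be positive definite for $t\in[0,1]$, and let $R\succeq0$, $M_t=\Sigma_t+R$ and $X_t\sim\mathcal N(0,\Sigma_t)$. Put $q_t(\lambda)=\frac12\lambda^\top M_t\lambda$. There are bounded functions $\kappa_{t,A}\ge0$ such that, for every test function $f$ and with $g(s)=f'(s)e^{-s}$,*

$$\frac{d}{dt}\mathbb E f\{F_{M_t}(X_t)\}=\frac12\sum_{A\ne\emptyset}\int_{\mathbb R_+^A}\Big\{g'(q_t)\,\lambda^\top B\lambda+g(q_t)\operatorname{tr}(B_AM_{t,A}^{-1})\Big\}\,\kappa_{t,A}(R\lambda)\,d\lambda. \tag{5}$$

*Proof.* We suppress $t$. The normal density $\varphi$ of $X$ satisfies $\partial_t\varphi=\frac12\sum_{i,j}B_{ij}\partial_i\partial_j\varphi$. The function $f\circ F_M$ is bounded and has a Lipschitz gradient. Almost everywhere its Hessian is $f''\lambda\lambda^\top+f'[M_A^{-1}]$, where $A$ is the support of $\lambda$. Integrate by parts twice and add the derivative with respect to $M$. The left side of (5) becomes

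$$\tfrac12\mathbb E\big\{(f''-f')(q)\,\lambda^\top B\lambda+f'(q)\operatorname{tr}(B_AM_A^{-1})\big\},\qquad\lambda=\lambda_M(X). \tag{6}$$

It remains to find the density of $\lambda$ on each face $\mathbb R_+^A$. By (1), a given $\lambda$ with support $A$ is the maximizer exactly when $X_A=M_A\lambda_A$ and $X_{A^c}\le(M\lambda)_{A^c}$. Put $p=R\lambda$. Given the first condition, the second reads

$$X_{A^c}-\Sigma_{A^cA}\Sigma_A^{-1}X_A\le p_{A^c}-\Sigma_{A^cA}\Sigma_A^{-1}p_A.$$

The left side is independent of $X_A$, so the conditional probability of this event depends only on $p$. With $R^+$ the Moore–Penrose inverse, we also have

$$X_A^\top\Sigma_A^{-1}X_A=2q(\lambda)+p^\top R^+p+p_A^\top\Sigma_A^{-1}p_A.$$

The Jacobian $\det M_A$ is constant. The density therefore has the form $e^{-q(\lambda)}\kappa_A(R\lambda)$, with $\kappa_A$ bounded and non-negative. Substituting in (6) gives (5). ∎

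### 3.2 A moment inequality for truncated normal vectors

With negative correlations, the trace in (5) can be positive. The following lemma controls it.

**Lemma 2.** *Let $\Sigma_0$ and $\Sigma=\Sigma_0+B$ be positive definite $k\times k$ matrices, where $B\ge0$ and $\Sigma_0$ has no positive off-diagonal entry. Let $\Lambda$ have density proportional to $\exp(-\frac12\lambda^\top\Sigma\lambda)$ on $\mathbb R^k_+$. Then*

$$\mathbb E(\Lambda^\top B\Lambda)\ge\operatorname{tr}(B\Sigma^{-1}). \tag{7}$$

In words, conditioning a $\mathcal N(0,\Sigma^{-1})$ vector to be non-negative cannot decrease the mean of this quadratic form.

*Proof.* For $\lambda\ge0$, define the vector field

$$u(\lambda)=\lambda_\Sigma(\Sigma_0\lambda).$$

By (1), $u\ge0$ and $\Sigma u\ge\Sigma_0\lambda$, with equality on the support $D$ of $u$.

We first show that $u\le\lambda$, using the comparison argument familiar from complementarity problems with M-matrices (Cottle et al., 1992). Write $d=u-\lambda=d_+-d_-$. The support of $d_+$ lies in $D$, and $(\Sigma_0d)_i=-(Bu)_i\le0$ for $i\in D$. Hence

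$$0\ge d_+^\top\Sigma_0d=d_+^\top\Sigma_0d_+-d_+^\top\Sigma_0d_-\ge d_+^\top\Sigma_0d_+.$$

The last step holds because $d_+$ and $d_-$ have disjoint supports and the off-diagonal entries of $\Sigma_0$ are non-positive. Thus $d_+=0$.

It follows that $u_i(\lambda)=0$ whenever $\lambda_i=0$. Since $u$ is Lipschitz, integration by parts on the orthant has no boundary terms, and

$$\mathbb E\operatorname{div}u(\Lambda)=\mathbb E\{\Lambda^\top\Sigma u(\Lambda)\}\ge\mathbb E(\Lambda^\top\Sigma_0\Lambda).$$

Next, $[\Sigma_D^{-1}]\preceq\Sigma^{-1}$. Indeed, $y^\top[\Sigma_D^{-1}]y$ is the maximum of $2x^\top y-x^\top\Sigma x$ over $x$ supported on $D$, whereas $y^\top\Sigma^{-1}y$ is the unrestricted maximum. So almost everywhere

$$\operatorname{div}u=\operatorname{tr}([\Sigma_D^{-1}]\Sigma_0)\le\operatorname{tr}(\Sigma^{-1}\Sigma_0).$$

We conclude that $\mathbb E(\Lambda^\top\Sigma_0\Lambda)\le\operatorname{tr}(\Sigma^{-1}\Sigma_0)$. Integration by parts with the identity field gives $\mathbb E(\Lambda^\top\Sigma\Lambda)=k=\operatorname{tr}(\Sigma^{-1}\Sigma)$. Subtracting proves (7). ∎

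### 3.3 Proof of Theorem 1

Apply Lemma 1 with $B=\Sigma-\Sigma_0$ and $R=0$, so that the factors $\kappa_{t,A}$ are constants. Fix $t>0$ and a set $A$ of size $k$.

The ratio $\lambda^\top B\lambda/q_t$ is homogeneous of degree zero. By polar coordinates, there are constants $c>0$ and $m$ such that, whenever the integrals converge absolutely,

$$\int_{\mathbb R^A_+}G(q_t)\,d\lambda=c\int_0^\infty G(s)s^{k/2-1}ds,\qquad \int_{\mathbb R^A_+}G(q_t)\,\lambda^\top B\lambda\,d\lambda=cm\int_0^\infty G(s)s^{k/2}ds.$$

Taking $G(s)=e^{-s}$ shows that $mk/2=\mathbb E(\Lambda^\top B_A\Lambda)$, where $\Lambda$ is the vector of Lemma 2 for the matrix $\Sigma_{t,A}$. Now take $G=g$ in the first identity and $G=g'$ in the second, and integrate by parts in $s$. The term of (5) indexed by $A$ is a non-negative multiple of

$$\big\{\operatorname{tr}(B_A\Sigma_{t,A}^{-1})-\mathbb E(\Lambda^\top B_A\Lambda)\big\}\int_0^\infty f'(s)e^{-s}s^{k/2-1}ds.$$

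The first factor is non-positive by Lemma 2, applied to $\Sigma_{0,A}$ and $\Sigma_{t,A}$. Let $\Gamma_k$ be half a $\chi^2_k$ variable. We have shown that

$$\frac d{dt}\mathbb E f\{S(\Sigma_t)/2\}=\sum_{k=1}^Ja_k(t)\,\mathbb Ef'(\Gamma_k),\qquad a_k(t)\le0, \tag{8}$$

with coefficients that do not depend on $f$. Taking $f$ non-decreasing proves the stochastic inequality.

For the second claim, use $\mathbb Ef(\Gamma_k)-\mathbb Ef(\Gamma_{k-2})=\mathbb Ef'(\Gamma_k)$ and sum by parts in (3):

$$\mathbb Ef\{S(\Sigma_t)/2\}=\tfrac12f(0)+\tfrac12\mathbb Ef(\Gamma_1)+\sum_{k=2}^Jh_k(\Sigma_t)\,\mathbb Ef'(\Gamma_k).$$

The densities of $\Gamma_1,\dots,\Gamma_J$ are linearly independent. For given $k$, we can therefore choose a test function with $\mathbb Ef'(\Gamma_l)=1\{l=k\}$ for $l=1,\dots,J$. Then (8) reads $\frac d{dt}h_k(\Sigma_t)=a_k(t)\le0$. ∎

### 3.4 The sign condition

A *sign pattern* assigns $+$, $0$ or $-$ to each pair of distinct indices. It is *connected* if its non-zero pairs form a connected graph.

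**Proposition 1.** *Let $J\ge3$, and fix a connected sign pattern with at least one positive entry. For every $C>0$, there are positive definite correlation matrices $\Sigma_0\le\Sigma$, with $\Sigma_0$ having this pattern, such that*

$$P\{S(\Sigma)>x\}>C\,P\{S(\Sigma_0)>x\}\quad\text{for all sufficiently large }x.$$

*Proof.* Label the indices so that the pair $(1,2)$ is positive and the pair $(1,3)$ is non-zero. Let $N$ be symmetric with zero diagonal and the given pattern, with $|N_{12}|=|N_{13}|=1$ and the remaining non-zero pairs of absolute value $\epsilon$.

At $\epsilon=0$ the smallest eigenvalue of $N$ is $-\sqrt2$. It is simple, with eigenvector $(\sqrt2,-1,-N_{13},0,\dots,0)$. Fix $\epsilon>0$ so small that the smallest eigenvalue is still simple and its eigenvector $z$ has $z_1z_2<0$ and $z_3\ne0$. Then $z_iz_j>0$ for some $i\ne j$ in $\{1,2,3\}$.

Let $\Sigma_0=I+sN$, and let $s$ increase to the first value $s_*$ at which this matrix is singular. The kernel at $s_*$ is spanned by $z$. After rescaling, $\mathcal N(0,\Sigma_0^{-1})$ converges in law to a standard normal multiple of $z$. Since $z_1z_2<0$, we get $\omega(\Sigma_0)\to0$.

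Put $\Sigma=\Sigma_0+\eta(e_ie_j^\top+e_je_i^\top)$. Because $z_iz_j>0$, this matrix is positive definite at and near $s_*$ for a small fixed $\eta>0$. Hence $\omega(\Sigma)$ has a positive limit. By (3) and (4), the ratio of the two tail probabilities tends to $\omega(\Sigma)/\omega(\Sigma_0)$ as $x\to\infty$. This exceeds $C$ for $s$ close to $s_*$. ∎

## 4 Least favorable correlations in the general case

Let $L$ be a symmetric matrix with unit diagonal and non-positive off-diagonal entries. It need not be positive semidefinite. Let $\mathcal C(L)$ be the set of positive definite correlation matrices $\Sigma\ge L$.

Link $i$ and $j$ when $L_{ij}<0$, and call the connected components $G_1,\dots,G_m$ *groups*. Let $T_1,\dots,T_m$ be independent, with laws

$$T_b\sim\begin{cases}S(L_{G_b})&\text{if $L_{G_b}$ is positive definite},\\[2pt] \text{the mixture }\frac12\chi^2_{|G_b|-1}+\frac12\chi^2_{|G_b|}&\text{otherwise.}\end{cases}$$

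**Theorem 2.**

*(i) Suppose that the weights take a constant value $\sigma_b>0$ on each group $G_b$. Then, for every $x\ge0$,*

$$\sup_{\Sigma\in\mathcal C(L)}P\{S_w(\Sigma)>x\}=P\Big(\sum_{b=1}^m\sigma_b^2T_b>x\Big). \tag{9}$$

*If $L$ is positive definite, the supremum is attained at $\Sigma=L$.*

*(ii) Suppose that $L$ is positive definite and the positive weights are arbitrary. Let $\sigma_b^2$ be the largest eigenvalue of $L_{G_b}^{-1}W_{G_b}L_{G_b}W_{G_b}$. Then the left side of (9) is at most the right side. As $x\to\infty$, the logarithms of both sides are asymptotic to $-x/(2\max_b\sigma_b^2)$.*

For $L=I$, part (i) allows arbitrary weights. For equal weights and all bounds equal to $-1$, it is the Kodde–Palm bound.

### 4.1 Separating groups with different weights

**Lemma 3.** *Let $G_1,\dots,G_m$ be a partition of the indices such that $\Sigma_{ij}\ge0$ whenever $i$ and $j$ lie in different parts. Suppose that $w_j=\sigma_b$ for $j\in G_b$. Then*

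$$S_w(\Sigma)\le_{st}\sum_b\sigma_b^2S(\Sigma_{G_b}),$$

*where the terms on the right are independent.*

*Proof.* Order the parts so that $\sigma_1\ge\dots\ge\sigma_m$. A change of variable gives $S_w(\Sigma)=2F_{W^{-1}\Sigma W^{-1}}(X)$. Define

$$M_{ij}=\Sigma_{ij}/\max(w_i,w_j)^2.$$

Then $M\le W^{-1}\Sigma W^{-1}$ entrywise. Let $\Sigma^{(b)}$ be the submatrix of $\Sigma$ on $G_b\cup\dots\cup G_m$, padded with zeros. We have

$$M=\sigma_1^{-2}\Sigma+\sum_{b=2}^m(\sigma_b^{-2}-\sigma_{b-1}^{-2})\Sigma^{(b)}. \tag{10}$$

So $M$ is positive definite, and $S_w(\Sigma)\le2F_M(X)$.

We prove the claimed bound for $2F_M(X)$ by induction on $m$. The case $m=1$ is an identity. Since $F_{cM}=F_M/c$, we may assume that $\sigma_1=1$. Put $G'=G_2\cup\dots\cup G_m$. By (10), $M=\Sigma+R$, where $R\succeq0$ is supported on $G'\times G'$.

Obtain $\Sigma_0$ from $\Sigma$ by setting the entries between $G_1$ and $G'$ to zero, and let $B=\Sigma-\Sigma_0\ge0$. Apply Lemma 1 with a non-decreasing $f$, so that $g\ge0$. Fix $t>0$ and $A$. We show that both terms of the integrand in (5) contribute non-positively.

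The trace $\operatorname{tr}(B_AM_{t,A}^{-1})$ is the derivative of the concave function $t\mapsto\log\det M_{t,A}$. It vanishes at $t=0$, because $M_0$ is block diagonal and the diagonal blocks of $B$ are zero. It is therefore non-positive.

The other term vanishes unless $k=|A\cap G_1|\ge1$. Fix the coordinates of $\lambda$ in $G'$, which fixes $\kappa_{t,A}(R\lambda)$. Write the remaining coordinates as $re$, where $r>0$, $e\ge0$ and $e^\top\Sigma e=1$. With $\beta=e^\top B\lambda_{G'}\ge0$, we have

$$\lambda^\top B\lambda=2\beta r,\qquad q_t=\tfrac12r^2+t\beta r+\text{constant}.$$

If $\beta=0$ the radial integral is zero. If $\beta>0$, integration by parts gives

$$2\beta\int_0^\infty g'(q_t)\,r^k\,dr=-2\beta\int_0^\infty g(q_t)\,\frac d{dr}\Big(\frac{r^k}{r+t\beta}\Big)dr\le0,$$

because $r^k/(r+t\beta)$ is increasing and vanishes at zero.

Thus $F_M(X)\le_{st}F_{M_0}(X_0)$. The latter is the sum of the independent variables $F_{\Sigma_{G_1}}(X_{0,G_1})$ and $F_{M_{G'}}(X_{0,G'})$. The induction hypothesis applies to the second of these. ∎

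### 4.2 Proof of Theorem 2

*Part (i), upper bound.* If $\Sigma\in\mathcal C(L)$, the correlations between groups are non-negative, so Lemma 3 applies. Within each group, $S(\Sigma_{G_b})\le_{st}T_b$. This follows from Theorem 1 if $L_{G_b}$ is positive definite, and from (3) otherwise. Stochastic order is preserved under independent sums.

*Part (i), sharpness.* For $\Sigma$ block diagonal over the groups, Lemma 3 is an equality in law. If $L_{G_b}$ is positive definite, take $\Sigma_{G_b}=L_{G_b}$.

Otherwise write $L_{G_b}=I-N$ and $k=|G_b|\ge2$. The matrix $N$ is non-negative and irreducible. By the Perron–Frobenius theorem, its largest eigenvalue $\nu\ge1$ is simple and has a strictly positive eigenvector $z$. Take $\Sigma_{G_b}=I-sN\ge L_{G_b}$ and let $s\uparrow1/\nu$.

After rescaling, $\mathcal N(0,\Sigma_{G_b}^{-1})$ converges in law to a standard normal multiple of $z$. Hence $v_k\to\frac12$.

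The limit $I-N/\nu$ is the Gram matrix of $k$ vectors spanning $\mathbb R^{k-1}$, whose only linear relation has the positive coefficients $z$. Any $k-1$ of them are linearly independent. Adding a multiple of this relation, we can write each point of $\mathbb R^{k-1}$ uniquely as a combination of the vectors with smallest coefficient zero. The $k$ cones obtained by omitting one vector therefore tile $\mathbb R^{k-1}$, and their solid angles sum to one. By (4), $v_{k-1}\to\frac12$.

So $S(\Sigma_{G_b})$ converges to $T_b$ in total variation, which proves (9).

*Part (ii).* By definition,

$$\sigma_b^2L_{G_b}\succeq W_{G_b}L_{G_b}W_{G_b}. \tag{11}$$

The diagonal entries show that $w_j\le\sigma_b$ for $j\in G_b$. Let $V$ be diagonal with entry $\sigma_b$ on $G_b$. Then

$$W^{-1}LW^{-1}\succeq V^{-1}LV^{-1},\qquad W^{-1}(\Sigma-L)W^{-1}\ge V^{-1}(\Sigma-L)V^{-1}.$$

Both relations order the corresponding quadratic forms on $\lambda\ge0$. Hence $F_{W^{-1}\Sigma W^{-1}}\le F_{V^{-1}\Sigma V^{-1}}$ pointwise, and part (i) with weights $V$ gives the bound.

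For the rate, choose a group with $\sigma_b=\sigma:=\max_c\sigma_c$, and let $D$ be the difference of the two sides of (11). This matrix is positive semidefinite and singular, and its off-diagonal entries $L_{ij}(\sigma^2-w_iw_j)$ are non-positive. If $z\neq0$ is in its kernel, then $\lambda=(|z_j|)_j$ satisfies $0\le\lambda^\top D\lambda\le z^\top Dz=0$. Maximizing along this ray gives

$$S_w(L)\ge\frac{(\lambda^\top WX)_+^2}{\lambda^\top L\lambda}=\sigma^2\xi_+^2,\qquad\xi\sim\mathcal N(0,1).$$

On the other hand, $\sum_b\sigma_b^2T_b$ is stochastically at most $\sigma^2$ times a $\chi^2_J$ variable. Both of these bounds have logarithmic tails asymptotic to $-x/(2\sigma^2)$. ∎

## 5 Critical values without simulation

For a common lower bound, the answer is explicit over the whole range.

**Corollary 1.** *Let $J\ge2$ and $-1\le\rho<1$. Consider the supremum of $P\{S(\Sigma)>x\}$ over positive definite correlation matrices with all correlations at least $\rho$. If $\rho\le-1/(J-1)$, it is the Kodde–Palm bound. Otherwise it is attained, for every $x$, when all correlations equal $\rho$. In that case this matrix also maximizes every $h_k$, and its mixing probabilities are*

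$$v_k=\binom Jk\,\gamma_k\Big(\frac{-r}{1+kr}\Big)\,\gamma_{J-k}\Big(\frac r{1+kr}\Big),\qquad r=\frac\rho{1-\rho}. \tag{12}$$

*Here $\gamma_k(a)=\int\Phi(\sqrt a\,y)^k\,d\Phi(y)$, with $\Phi$ continued analytically when $a<0$.*

*Proof.* For $\rho\le0$, use Theorems 1 and 2.

For $\rho>0$, let $\Sigma_0$ be the equicorrelation matrix and $B=\Sigma-\Sigma_0$. Every $\Sigma_{0,A}^{-1}$ has non-positive off-diagonal entries, while $B\ge0$ has zero diagonal. Concavity of the log-determinant gives

$$\operatorname{tr}(B_A\Sigma_{t,A}^{-1})\le\operatorname{tr}(B_A\Sigma_{0,A}^{-1})\le0.$$

So (7) holds on every face, and Section 3.3 applies unchanged.

Formula (12) is Proposition 1.8 of Kabluchko and Zaporozhets (2020), which gives the intrinsic volumes of the cone with Gram matrix $I+r\mathbf 1\mathbf 1^\top$ for $r>-1/J$. ∎

Corollary 1 also has a geometric reading. By the conic Crofton formula, $2h_{k+1}$ is the $k$th Grassmann angle, the probability that the cone meets a uniform random subspace of codimension $k$ nontrivially. Thus, among non-degenerate spherical simplices with $J$ vertices and edges at most $\ell<\arccos\{-1/(J-1)\}$, the regular simplex with edge $\ell$ maximizes every Grassmann angle. For the related extremal property of its volume, see Böröczky (1987).

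We now return to closed testing. For each non-empty $K\subseteq\{1,\dots,J\}$, choose weights for which part (i) or part (ii) of Theorem 2 applies to $L_K$. Let $c_K$ be the $1-\alpha$ quantile of the corresponding variable $T^K=\sum_b\sigma_b^2T_b$.

**Corollary 2.** *Let $0<\alpha<\frac12$, and suppose that the asymptotic correlation matrix lies in $\mathcal C(L)$. The closed procedure that compares each signed Wald statistic with $c_K$ has asymptotic family-wise type 1 error at most $\alpha$.*

*Proof.* Let $K$ be the set of true hypotheses. A false rejection requires its statistic to exceed $c_K$. By (2), the portmanteau theorem and Theorem 2, the upper limit of this probability is at most $P(T^K\ge c_K)$. This equals $\alpha$, since $T^K$ has no positive atoms and $P(T^K>0)\ge\frac12$. ∎

Under part (i), no smaller constant gives an asymptotically valid test of the intersection $K$ throughout $\mathcal C(L_K)$. With equal weights and a common bound, $J$ tabulated numbers cover all $2^J-1$ intersections.

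Advance knowledge of $L$ is not essential. Theorem 2 is a statement about fixed matrices, so it can be applied with $L$ obtained from the estimated correlation matrix by setting positive correlations to zero. Whenever (i) or (ii) applies, and always for equal weights, the resulting p-value is at least the plug-in p-value that Pipper et al. (2025) approximate by simulation.

## 6 Application

For the three FLOW estimands, the covariance estimate reported by Pipper et al. (2025) has correlations

$$\hat\rho_{12}=-0.084,\qquad\hat\rho_{13}=0.237,\qquad\hat\rho_{23}=0.948.$$

Setting the positive correlations to zero leaves the groups $\{1,2\}$ and $\{3\}$. The first has mixing probabilities $(\frac12-a,\frac12,a)$, where $a=\arccos(\hat\rho_{12})/(2\pi)$. With equal weights, the bounding distribution for $H_1\cap H_2\cap H_3$ is therefore approximately the mixture

$$0.118\,\chi^2_0+0.368\,\chi^2_1+0.382\,\chi^2_2+0.132\,\chi^2_3.$$

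At $\alpha=0.025$ its critical value is about $6.9$, against $8.5$ for the Kodde–Palm bound. The plug-in critical value is about $5.6$. The remaining gap is the cost of ignoring two positive correlations, one of which is close to one.

For the weights $(0.2,0.4,0.4)$ used in that paper, Theorem 2(ii) gives $\sigma_1^2\approx0.1604$ and $\sigma_2^2=0.16$. With $n=3533$, the squared standardized estimates for $H_2$ and $H_3$ are about $30.0$ and $39.5$. Every intersection of two or more hypotheses contains one of these. Its statistic is at least the corresponding squared estimate multiplied by $w_j^2$. Under either weighting, all such intersections thus have bounding p-values below $10^{-5}$.

## 7 Discussion

Non-positive lower bounds on the correlations determine a least favorable null distribution for the signed Wald test, provided that negatively linked hypotheses have equal weights. This gives the test a counterpart of the Slepian bound for the minimum p-value test, in the range of correlations where its reported power advantage is largest. Proposition 1 shows that an arbitrary matrix of lower bounds cannot be used in the same way.

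The critical values have limitations. They are conservative under strong positive correlation. For a large group with unequal bounds, the mixing probabilities are still orthant integrals, although with equal weights in the group one can lower the bounds to a common value and use Corollary 1. The observed statistic still requires one quadratic program per intersection, and the closed procedure need not be consonant.

One case of the worst-case problem remains open. When weights differ within a group and $L$ is positive definite, we have proved a valid bound with the correct exponential rate. We have not proved that $L$ itself is least favorable at every level in that case.
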